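\documentclass[notitlepage]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}
\title{Computing the Quantum Information Bottleneck objective by counting alternations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an elementary algorithm for the quantum information bottleneck (QIB)
objective of a quantum neural network. Çatlı and Wiebe state that this quantity
can be computed within error $\epsilon$ from $O(\log^2(1/\epsilon)+1/\lambda^2)$
purified queries, where $\lambda$ is a lower bound on the relevant nonzero
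eigenvalues. That statement is false: $\Omega(1/\epsilon)$ queries are needed even
for qubits. We prove the corrected bound $\widetilde O(1/(\lambda^2\epsilon))$
without Fourier approximation, Hamiltonian simulation or singular value
transformation. The algorithm repeats one swap and one measurement for as long as
the outcomes alternate. Half the harmonic number of the count is an exactly
unbiased estimate of the von Neumann entropy. A short further argument lowers the
cost to $\widetilde O(1/(\lambda\epsilon))$, shows that the originally stated bound
holds for a single sample with bias $\epsilon$, and extends to gradients.
\end{abstract}
\maketitle

\section{Introduction}

A useful encoder discards most of its input and keeps the part that predicts a
label. The information bottleneck~\cite{tishby} expresses this goal as a difference
of two mutual informations, and its quantum version~\cite{grimsmo,salek,datta} does
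the same for quantum channels. Çatlı and Wiebe~\cite{cw} proposed it as a training
objective for quantum neural networks. Their main result, Theorem~7 of~\cite{cw},
states that the objective can be computed within error $\epsilon$, with probability
greater than $2/3$, from
\begin{equation}\label{eq:claimed}
O\big(\log^2(1/\epsilon)+1/\lambda^2\big)
\end{equation}
queries to purifications of the data and to the channel.

This statement needs a correction before it can be proved. The statistical cost of
estimating a trace, a factor of order $1/\epsilon$, appears in Eq.~(27)
of~\cite{cw} but is missing from Eq.~(28) onwards. Proposition~\ref{prop:lower}
below shows that no algorithm avoids it. We therefore prove the theorem with this
factor restored, which gives $\widetilde O(1/(\lambda^2\epsilon))$ queries, and then
improve the bound to $\widetilde O(1/(\lambda\epsilon))$. We also show that
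\eqref{eq:claimed} queries suffice to produce one sample whose \emph{mean} is within
$\epsilon$ of the objective.

Up to logarithms, the two total bounds can be deduced from earlier work on entropy
estimation. The closest is that of Chowdhury, Low and Wiebe~\cite{clw}, who obtain
$\widetilde O(1/(\lambda^2\epsilon))$ by the route also taken in~\cite{cw}. They
convert a Taylor series of the logarithm into a Fourier series and implement each
term by Hamiltonian simulation of the density matrix. A second route applies the
quantum singular value transformation to bounded polynomial approximations of the
logarithm~\cite{gl,wang}. With a multi-level version of it, Huang et al.~\cite{huang}
reach $\widetilde O(r/\epsilon)$ for states of rank $r$, and in our setting
$r\le1/\lambda$. Both routes need an approximation theorem, a theorem that turns the
approximation into a circuit, and amplitude estimation.

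Our contribution is a proof that dispenses with the first two ingredients. In the
series
\[
S(\sigma)=\sum_{n\ge1}\frac{1}{2n}\Tr\big(\sigma(1-\sigma^2)^n\big),
\]
the traces are exactly the tail probabilities of a single stopping time that is easy
to sample. This observation combines three known ideas. The swap identity
\eqref{eq:swap} is the block encoding of a density operator due to Low and
Chuang~\cite{lc}. Comparing successive measurement outcomes is the technique of
Marriott and Watrous~\cite{mw}. The harmonic number of a waiting time is the unbiased
estimator of Shannon entropy given by Montgomery-Smith and Schürmann~\cite{mss}. We
have not seen them combined in this way.

Section~\ref{sec:ib} fixes the objective and the access model.
Section~\ref{sec:direct} proves the corrected theorem (Lemma~\ref{lem:count} and
Theorem~\ref{thm:main} are the whole argument), followed by the improvement and the
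counterexample. Section~\ref{sec:grad} treats gradients, and
Section~\ref{sec:conc} concludes.

\section{Information Bottlenecks}\label{sec:ib}

All spaces are finite dimensional, logarithms are natural, and
$S(\sigma)=-\Tr(\sigma\log\sigma)$. Let $\rho_{XY}$ be a joint state of an input $X$
and a label $Y$, and let $\ket{\psi_{RX}}$ purify $\rho_X$. Applying a channel $\Phi$
from $X$ to $\tX$ to these two states gives $\rho_{\tX Y}$ and $\rho_{R\tX}$.

\begin{definition}[QIB objective]
For $\beta\in[0,1]$, set $\LL=\beta I(R;\tX)-(1-\beta)I(\tX;Y)$, where
$I(A;B)=S(\rho_{AB}\|\rho_A\otimes\rho_B)=S(\rho_A)+S(\rho_B)-S(\rho_{AB})$.
\end{definition}

The objective is thus a combination of five entropies,
\begin{equation}\label{eq:five}
\LL=\beta S(\rho_R)-\beta S(\rho_{R\tX})+(2\beta-1)S(\rho_{\tX})
-(1-\beta)S(\rho_Y)+(1-\beta)S(\rho_{\tX Y}).
\end{equation}
The absolute values of the coefficients sum to at most $3$, so it suffices to find
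each entropy within $\epsilon/3$.

\begin{definition}[Queries]
A query is one use of any of the following unitaries or its inverse: $U_{\rho_1}$,
which prepares a purification of $\rho_{XY}$ from $\ket0$; $U_{\rho_2}$, which
prepares $\ket{\psi_{RX}}$ from $\ket0$; and a unitary dilation $U$ of $\Phi$.
\end{definition}

This is the access used in~\cite{cw}, where the channel is a unitary circuit followed
by a partial trace, and where the simulation step runs that circuit in both
directions. Each of the five states in~\eqref{eq:five} has a purification that can be
prepared or unprepared with at most two queries.

Throughout, we assume that \emph{the nonzero eigenvalues of these five states are at
least a known $\lambda\in(0,1)$}. Theorem~7 of~\cite{cw} words this as a bound on
second smallest eigenvalues. We read it as a bound on nonzero eigenvalues, in
agreement with the abstract and conclusion of that paper. Its conditions on kernels
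will not be needed.

\section{Direct Computation of the QIB Objective}\label{sec:direct}

Let $\sigma$ be one of the five states, on a register $A$, and let $\ket\psi$ be its
purification on $AB$. We start from the series
\begin{equation}\label{eq:series}
-\log x=\sum_{n\ge1}\frac{(1-x^2)^n}{2n}\qquad(0<x\le1),
\end{equation}
and write $f_K(x)$ for the sum of its first $K$ terms. For an integer $m\ge1$, put
$\ell=\lceil1/\lambda\rceil$ and $K=m\ell^2$. Bounding the tail by a geometric series
gives
\begin{equation}\label{eq:tail}
|f_K(x)+\log x|\le\frac{(1-x^2)^K}{2Kx^2}\le e^{-m}\qquad(\lambda\le x\le1),
\end{equation}
since $Kx^2\ge m$.

Take a second pair of registers $A'B'$. Let $F$ swap $A$ with $A'$, and let
$P=1_{AB}\otimes\ket\psi\!\bra\psi_{A'B'}$. We regard $\sigma$ as an operator on $A$,
so it commutes with $P$. Since $F=\sum_{i,j}\ket i\!\bra j_A\otimes\ket j\!\bra i_{A'}$,
and the expectation of $\ket j\!\bra i_{A'}$ in $\ket\psi$ is $\sigma_{ij}$, we have
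\begin{equation}\label{eq:swap}
PFP=\sigma P.
\end{equation}
Measuring $\{P,1-P\}$ costs $O(1)$ queries: undo the preparation on $A'B'$, test for
$\ket0$, and redo the preparation.

\begin{lemma}[Counting alternations]\label{lem:count}
Start in $\ket\Psi=\ket\psi\ket\psi$, and regard $P$ as the outcome of round zero. In
each later round, apply $F$ and measure $\{P,1-P\}$. Stop when an outcome equals the
preceding one, and let $N$ be the number of times the outcome has changed. Then
\[
\Pr[N\ge n]=\Tr\big(\sigma(1-\sigma^2)^n\big)\qquad(n\ge0).
\]
\end{lemma}

\begin{proof}
A change from $P$ to $1-P$ applies $T=(1-P)FP$ to the state, and a change back
applies $PF(1-P)=T^\dagger$. So $\Pr[N\ge n]$ is the squared norm of
$\cdots TT^\dagger T\ket\Psi$, with $n$ factors, which equals
$\bra\Psi(T^\dagger T)^n\ket\Psi$. Finally, $F^2=1$ and \eqref{eq:swap} give
$T^\dagger T=P-(PFP)^2=(1-\sigma^2)P$.
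\end{proof}

The only quantum algorithm that we import is amplitude estimation, in its usual form
for bounded random variables.

\begin{lemma}[{\cite[Theorem~12]{bhmt}; see also~\cite{montanaro}}]\label{lem:ae}
Suppose that a procedure interleaves a fixed sequence of $q$ queries with known
operations, which may include measurements and coin tosses, and outputs a number in
$[-c,c]$. For $0<\eta\le c$ and $0<\delta\le1/3$, the mean of the output can be
estimated within $\eta$, with failure probability at most $\delta$, using
$O(qc\,\eta^{-1}\log(1/\delta))$ queries.
\end{lemma}

This lemma serves only to speed up averaging. The ordinary sample mean would also
work, with $(c/\eta)^2$ in place of $c/\eta$.

\begin{theorem}[Corrected form of Theorem 7 of~\cite{cw}]\label{thm:main}
Let $0<\epsilon\le1/2$ and $m=\lceil\log(12/\epsilon)\rceil$, so that
$K=O(\lambda^{-2}\log(1/\epsilon))$.
\begin{enumerate}
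\item[(a)] A random variable with mean exactly $\LL$ can be sampled with an expected
number $O(1/\lambda^2)$ of queries.
\item[(b)] $\LL$ can be computed within error $\epsilon$, with probability greater
than $2/3$, using $O(\epsilon^{-1}K\log K)=\widetilde O(1/(\lambda^2\epsilon))$
queries in the worst case.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $h_n=1+\frac12+\dots+\frac1n$ and $h_0=0$. By Lemma~\ref{lem:count}
and~\eqref{eq:series},
\begin{equation}\label{eq:mean}
\E\big[\tfrac12h_N\big]=\sum_{n\ge1}\frac{\Pr[N\ge n]}{2n}=S(\sigma).
\end{equation}
The expected number of rounds is $\sum_{n\ge0}\Pr[N\ge n]=\sum_i1/p_i$, where the
$p_i$ are the nonzero eigenvalues of $\sigma$. There are at most $1/\lambda$ of them,
so this sum is at most $1/\lambda^2$. Combine one sample for each of the five states
as in~\eqref{eq:five}.

(b) Run exactly $K$ rounds and output $\frac12h_{\min(N,K)}$. This takes $O(K)$
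queries, and the output is $O(\log K)$. As in~\eqref{eq:mean}, its mean is
$\Tr(\sigma f_K(\sigma))$, which by~\eqref{eq:tail} is within $e^{-m}\le\epsilon/6$ of
$S(\sigma)$. Apply Lemma~\ref{lem:ae} with $\eta=\epsilon/6$ and $\delta=1/20$ for
each state. With probability at least $3/4$, all five entropies are then known within
$\epsilon/3$.
\end{proof}

\subsection{Shorter circuits}

The $n$ rounds used to measure $(1-\sigma^2)^n$ can be replaced by about $\sqrt n$
reflections. This is the binomial mechanism behind fast approximation of
powers~\cite{sv,cks} and quantum fast-forwarding~\cite{as}. A square-root saving for
powers of density matrices is obtained in~\cite{zwzy}. We give a direct proof of the
version we need. Put $D=m\ell$, so that $D^2=mK$.

\begin{lemma}\label{lem:fast}
For any unit vector $\ket\phi$ on $AB$, one copy of $\ket\phi$ and $O(D)$ queries
suffice to output a number of magnitude at most $h_K/2$ whose mean is within $e^{-m}$
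of $\bra\phi f_K(\sigma)\ket\phi$.
\end{lemma}

\begin{proof}
Let $W=2P-1$, $V=WF$ and $\ket\Psi=\ket\phi\ket\psi$. Draw $n\in\{1,\dots,K\}$ with
probability $1/(nh_K)$. Toss $2n$ fair coins, and let $j$ be the number of heads
minus $n$. Apply $V^j$ to $\ket\Psi$, measure $W$, and output $(-1)^jh_K/2$ times the
result.

Since $V^{-1}W=WV$ and $W\ket\Psi=\ket\Psi$, the measurement has mean
$\bra\Psi V^{-j}WV^j\ket\Psi=\bra\Psi V^{2j}\ket\Psi$. Put $C=(V+V^{-1})/2$. For
fixed $n$, the binomial theorem gives
\[
\E_j\big[(-1)^jV^{2j}\big]=(-1)^n\Big(\frac{V-V^{-1}}{2}\Big)^{2n}=(1-C^2)^n.
\]
Also $CP=\frac12(W+1)FP=\sigma P$ by~\eqref{eq:swap}, so $C$ preserves the range of
$P$ and acts there as $\sigma$. Averaging over $n$ shows that the output has mean
exactly $\bra\phi f_K(\sigma)\ket\phi$.

Now modify the procedure to output $0$ whenever $|j|>D$. Hoeffding's
inequality~\cite{hoeffding} gives $\Pr[\,|j|>D\mid n\,]\le2e^{-D^2/n}$. The mean
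therefore moves by at most
\[
\sum_{n=1}^K\frac{e^{-D^2/n}}{n}\le e^{-D^2/K}=e^{-m},
\]
because the summand increases for $n\le D^2$. At most $D$ reflections remain. Each is
a known reflection conjugated by the preparation of $\ket\psi$, so it costs $O(1)$
queries. Unused steps are switched off by omitting the known gates, which keeps the
sequence of queries fixed.
\end{proof}

\begin{theorem}\label{thm:fast}
Take $\epsilon$ and $m$ as in Theorem~\ref{thm:main}, so that
$D=O(\lambda^{-1}\log(1/\epsilon))$.
\begin{enumerate}
\item[(a)] A random variable of magnitude $O(\log D)$, with mean within $\epsilon$ of
$\LL$, can be sampled using $O(D)\subseteq O(\log^2(1/\epsilon)+1/\lambda^2)$ queries
in the worst case.
\item[(b)] $\LL$ can be computed within error $\epsilon$, with probability greater
than $2/3$, using $O(\epsilon^{-1}D\log D)=\widetilde O(1/(\lambda\epsilon))$ queries.
\end{enumerate}
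\end{theorem}

\begin{proof}
Use Lemma~\ref{lem:fast} with $\phi=\psi$. By~\eqref{eq:tail}, the mean is within
$2e^{-m}\le\epsilon/6$ of $S(\sigma)$, and $h_K=O(\log D)$. Part (a) follows
from~\eqref{eq:five} and $2D\le m^2+\ell^2$. Part (b) follows from
Lemma~\ref{lem:ae} with $\eta=\epsilon/6$ and $\delta=1/20$, as before.
\end{proof}

\subsection{Necessity of the correction}

Lower bounds of order $1/\epsilon$ are known for entropy
estimation~\cite{cwz,huang}. The hybrid argument~\cite{bbbv} gives one for the QIB
objective itself. The mixed states in the following example have full rank, so the
example meets the kernel conditions of~\cite{cw} and either reading of its eigenvalue
condition.

\begin{proposition}\label{prop:lower}
Let $\beta<1$ and $0<\epsilon\le(1-\beta)/192$. Computing $\LL$ within $\epsilon$
with probability at least $2/3$ requires at least $(1-\beta)/(144\epsilon)$ queries,
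even if controlled queries are allowed. This holds already when $R,X,\tX,Y$ are
qubits and the spectra of $\rho_{XY}$, $\rho_{R\tX}$, $\rho_{\tX Y}$, their marginals
and the products of their marginals lie in $[1/8,7/8]$. In particular, the
bound~\eqref{eq:claimed} fails for $\lambda=1/8$.
\end{proposition}

\begin{proof}
For $t\in[1/4,1/2]$, take
\[
\rho_{XY}=\tfrac14\,\mathrm{diag}(1+t,\,1-t,\,1-t,\,1+t),\qquad
\Phi(\rho)=\tfrac12\rho+\tfrac14\Tr(\rho)\,1.
\]
All one-qubit marginals are maximally mixed, so $U_{\rho_2}$ and $U$ can be chosen
independently of $t$. The state $\rho_{R\tX}$ has eigenvalues $5/8,1/8,1/8,1/8$, and
$\rho_{\tX Y}$ has eigenvalues $(2\pm t)/8$, each twice. This verifies the claim about
spectra. It also gives
\[
-\frac{d\LL}{dt}=\frac{1-\beta}{4}\log\frac{2+t}{2-t}
\ge\frac{(1-\beta)t}{4}\ge\frac{1-\beta}{16}.
\]
Let $\Delta=48\epsilon/(1-\beta)\le1/4$. The values of $\LL$ at $t=1/4$ and
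$t=1/4+\Delta$ differ by at least $3\epsilon$. The algorithm therefore distinguishes
these two cases with probability at least $2/3$, and its two final states have trace
distance at least $1/3$.

Write $t=\cos2\theta$ with $0<\theta<\pi/4$. Let $U_{\rho_1}$ apply a Hadamard gate
to $X$ and the real rotation $\ket0\mapsto\cos\theta\ket0+\sin\theta\ket1$ to $Y$,
then a CNOT from $X$ to $Y$, and then CNOTs from $X$ and $Y$ to two purifying qubits.
Since $|dt/d\theta|=2\sqrt{1-t^2}\ge1$, the two oracles differ by at most $\Delta$ in
operator norm. So do their inverses and controlled versions. Defer all measurements
and exchange the oracle calls one at a time. After $q$ queries, the two final vectors
differ by at most $q\Delta$ in norm, and hence in trace distance. Thus
$q\ge1/(3\Delta)$.
\end{proof}

\section{Gradients of the QIB Objective}\label{sec:grad}

For training, let $U=e^{-i\alpha_sH_s}\cdots e^{-i\alpha_1H_1}$ with known Hermitian
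generators, as in~\cite{cw}. A run of this circuit with one known gate inserted also
counts as a query. Derivatives then follow from Lemma~\ref{lem:fast} and a randomized
form of the parameter-shift rule~\cite{mitarai,schuld}.

\begin{theorem}\label{thm:grad}
Let $b\ge\|H_k\|_\infty$, $0<\epsilon\le b$ and $0<\delta\le1/3$. Assume the
eigenvalue bound at the current parameters only. Put
$m=\lceil\log(24b/\epsilon)\rceil$ and $D=m\ell$. Then $\partial\LL/\partial\alpha_k$
can be estimated within $\epsilon$, with failure probability at most $\delta$, using
$O\big(b\,\epsilon^{-1}D\log D\,\log(1/\delta)\big)$ queries.
\end{theorem}

\begin{proof}
Let a dot denote $\partial/\partial\alpha_k$, so that $\|\dot\psi\|\le b$. A Hermitian
matrix that is analytic in one real parameter has analytic eigenvalues $p_i$ and
analytic orthonormal eigenvectors $e_i$~\cite[Chapter~II, \S6]{kato}. For $\sigma$
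this gives $\dot p_i=\bra{e_i}\dot\sigma\ket{e_i}$. An eigenvalue that vanishes at
the current point is nonnegative nearby, so it vanishes to second order. It then
contributes to neither $\dot S$ nor $\sum_i\dot p_i=0$. With $g(x)=-\log x$ for $x>0$
and $g(0)=0$, we obtain
\[
\dot S=\Tr\big(\dot\sigma\,g(\sigma)\big)=2\operatorname{Re}\bra{\dot\psi}g(\sigma)\ket\psi .
\]
The vector $\ket\psi$ lies in the support of $\sigma\otimes1_B$. By~\eqref{eq:tail},
replacing $g$ with $f_K$ therefore changes this expression by at most $2be^{-m}$.

Draw $u$ uniformly from $[-b,b]$ and set $G=\operatorname{sgn}(H_k-u)$, with
$\operatorname{sgn}(0)=1$. This is a Hermitian unitary that takes finitely many
values, and $\E G=H_k/b$. Insert the gate $(1\mp iG)/\sqrt2$ after
$e^{-i\alpha_kH_k}$ in the preparation of $\ket\psi$. The result is
$\ket{\phi_\pm}=(\ket\psi\pm\ket\chi)/\sqrt2$, where $\E\ket\chi=\ket{\dot\psi}/b$.
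Hence
\[
2\operatorname{Re}\bra{\dot\psi}f_K(\sigma)\ket\psi
=b\,\E\bra{\phi_+}f_K(\sigma)\ket{\phi_+}-b\,\E\bra{\phi_-}f_K(\sigma)\ket{\phi_-}.
\]
Estimate both expectations by Lemmas~\ref{lem:fast} and~\ref{lem:ae}, with
$\eta=\epsilon/(12b)$ and failure probability $\delta/10$ each. The total error in
$\dot S$ is at most $4be^{-m}+2b\eta\le\epsilon/3$. Now apply~\eqref{eq:five}.
\end{proof}

The gradient bound in Theorem~11 of~\cite{cw} scales as $\epsilon^{-4}\lambda^{-2}$.
It is expressed through $\|\partial_{\alpha_k}\rho_{\tX}\|_\infty$ rather than $b$,
and we make no claim about a bound in that form.

\section{Conclusion}\label{sec:conc}

The QIB objective is a combination of five entropies, and each of them is half the
expected harmonic number of an alternation count. This gives a short proof of the
corrected form of the theorem of Çatlı and Wiebe. Their
expression~\eqref{eq:claimed} bounds the cost of one nearly unbiased sample. For
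fixed $\lambda\le1/8$ and $\beta<1$, the cost of an accurate estimate is $1/\epsilon$
up to logarithms.

We have not determined the optimal joint dependence on $\lambda$ and $\epsilon$. Our
procedures also run the preparation circuits backwards. It would be useful to have an
equally simple estimator that uses only copies of the output states.

\begin{thebibliography}{99}
\bibitem{tishby} N. Tishby, F. C. Pereira and W. Bialek. The information bottleneck
method. arXiv:physics/0004057, 2000.
\bibitem{grimsmo} A. L. Grimsmo and S. Still. Quantum predictive filtering.
\emph{Phys. Rev. A} 94:012338, 2016.
\bibitem{salek} S. Salek, D. Cadamuro, P. Kammerlander and K. Wiesner. Quantum
rate-distortion coding of relevant information. \emph{IEEE Trans. Inf. Theory}
65:2603--2613, 2019.
\bibitem{datta} N. Datta, C. Hirche and A. Winter. Convexity and operational
interpretation of the quantum information bottleneck function. \emph{Proc. IEEE ISIT},
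2019.
\bibitem{cw} A. B. Çatlı and N. Wiebe. Training quantum neural networks using the
Quantum Information Bottleneck method. arXiv:2212.02600, 2022.
\bibitem{clw} A. N. Chowdhury, G. H. Low and N. Wiebe. A variational quantum algorithm
for preparing quantum Gibbs states. arXiv:2002.00055, 2020.
\bibitem{gl} A. Gilyén and T. Li. Distributional property testing in a quantum world.
arXiv:1902.00814, 2019.
\bibitem{wang} Q. Wang, J. Guan, J. Liu, Z. Zhang and M. Ying. New quantum algorithms
for computing quantum entropies and distances. arXiv:2203.13522, 2022.
\bibitem{huang} J. Huang, C. Li, L.-F. Zhang, Y. Wu and Y. Zhang. Breaking the
multiplicative overhead in quantum entropy estimation. arXiv:2609.40179, 2026.
\bibitem{lc} G. H. Low and I. L. Chuang. Hamiltonian simulation by qubitization.
\emph{Quantum} 3:163, 2019.
\bibitem{mw} C. Marriott and J. Watrous. Quantum Arthur--Merlin games.
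\emph{Comput. Complexity} 14:122--152, 2005.
\bibitem{mss} S. Montgomery-Smith and T. Schürmann. Unbiased estimators for entropy
and class number. arXiv:1410.5002, 2014.
\bibitem{bhmt} G. Brassard, P. Høyer, M. Mosca and A. Tapp. Quantum amplitude
amplification and estimation. \emph{Contemp. Math.} 305:53--74, 2002.
\bibitem{montanaro} A. Montanaro. Quantum speedup of Monte Carlo methods.
\emph{Proc. R. Soc. A} 471:20150301, 2015.
\bibitem{sv} S. Sachdeva and N. Vishnoi. Approximation theory and the design of fast
algorithms. arXiv:1309.4882, 2013.
\bibitem{cks} A. M. Childs, R. Kothari and R. D. Somma. Quantum algorithm for systems
of linear equations with exponentially improved dependence on precision.
\emph{SIAM J. Comput.} 46:1920--1950, 2017.
\bibitem{as} S. Apers and A. Sarlette. Quantum fast-forwarding: Markov chains and
graph property testing. arXiv:1804.02321, 2018.
\bibitem{zwzy} Y. Zhang, Y. Wu, Y. Zhou and X. Yuan. Measuring less to learn more:
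quadratic speedup in learning nonlinear properties of quantum density matrices.
arXiv:2509.01571, 2025.
\bibitem{hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random
variables. \emph{J. Amer. Statist. Assoc.} 58:13--30, 1963.
\bibitem{cwz} K. Chen, Q. Wang and Z. Zhang. A list of complexity bounds for property
testing by quantum sample-to-query lifting. arXiv:2512.01971, 2025.
\bibitem{bbbv} C. H. Bennett, E. Bernstein, G. Brassard and U. Vazirani. Strengths and
weaknesses of quantum computing. \emph{SIAM J. Comput.} 26:1510--1523, 1997.
\bibitem{mitarai} K. Mitarai, M. Negoro, M. Kitagawa and K. Fujii. Quantum circuit
learning. \emph{Phys. Rev. A} 98:032309, 2018.
\bibitem{schuld} M. Schuld, V. Bergholm, C. Gogolin, J. Izaac and N. Killoran.
Evaluating analytic gradients on quantum hardware. \emph{Phys. Rev. A} 99:032331, 2019.
\bibitem{kato} T. Kato. \emph{Perturbation Theory for Linear Operators}, 2nd edition.
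Springer, 1976.
\end{thebibliography}
\end{document}
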